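\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.80in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\noindent {\bf\large Two barriers for logarithmic large deviations under the weak law of large numbers}

\vskip 0.4cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract}~~Let $S_n$ be the partial sums of i.i.d. copies of a random variable $X$ in a separable Banach space. Consider a norming $b_n$ with $b_n/\sqrt n\nearrow\infty$ and a speed $a_n\nearrow\infty$ with $a_n=O(n)$. Call the pair admissible if $S_n/b_n\to_{\PP}0$ always implies that, for all $s>0$,
\[
\frac1{a_n}\log\PP(\|S_n\|>sb_n)\quad\mbox{and}\quad\frac1{a_n}\log\big(n\PP(\|X\|>b_n)\big)
\]
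have the same upper limit and the same lower limit. Li and Miao (2020) proved admissibility for $a_n=\log n$ and $b_n=n^{1/p}$, $0<p<2$. We characterize the admissible pairs. Admissibility forces
\[
\frac{\log(b_n^2/n)}{(\log\log n)^2}\to\infty\quad\mbox{and}\quad\frac{\log(b_n^2/n)}{(\log a_n)^2}\to\infty,
\]
and both barriers are sharp. In particular, at speed $\log n$ the norming $\sqrt n\exp((\log\log n)^\theta)$ is admissible exactly when $\theta>2$. For the norming $n^{1/p}$, the speed $\exp((\log n)^\theta)$, $0<\theta<1$, is admissible exactly when $\theta<1/2$. The counterexamples are real and symmetric, and they violate the identity between the lower limits. For regularly varying normings and slowly varying speeds, we also find the optimal inequality that replaces this identity.

\vskip 0.3cm

\noindent {\bf Keywords}~~Weak law of large numbers $\cdot$ Large deviations $\cdot$ Irregular tails $\cdot$ Norming sequences $\cdot$ Banach space valued random variables

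\vskip 0.3cm

\noindent {\bf Mathematics Subject Classification (2020)}~~Primary 60F10 $\cdot$ Secondary 60B12 $\cdot$ 60G50

\section{Introduction}

In what follows $(\mathbf B,\|\cdot\|)$ is a real separable Banach space, the $\mathbf B$-valued random variables $X,X_1,X_2,\dots$ are independent and identically distributed (i.i.d.), and $S_n=X_1+\cdots+X_n$. The weak law of large numbers (WLLN) with norming $b_n$ says that $\PP(\|S_n\|>sb_n)\to0$ for every $s>0$. We ask when the WLLN alone allows the rate of this convergence to be read off from the tail of $\|X\|$.

For non-negative heavy-tailed summands, rates on the scale $\log n$ were found by Gantert (2000) and by Hu and Nyrhinen (2004). The latter authors assumed no regularity of the tail and described it by the two indices
\[
\bar\beta=-\limsup_{t\to\infty}\frac{\log\PP(\|X\|>t)}{\log t},\qquad
\underline\beta=-\liminf_{t\to\infty}\frac{\log\PP(\|X\|>t)}{\log t}.
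\]
Li and Miao (2020) showed that the WLLN is the only hypothesis needed, in any $\mathbf B$.

\begin{theorem}
{\rm (Li and Miao (2020, Theorem 2.1))} Suppose that $S_n/n^{1/p}\to_\PP0$ for some $0<p<2$. For every $s>0$, the sequence $(\log n)^{-1}\log\PP(\|S_n\|>sn^{1/p})$ has upper limit $1-\bar\beta/p$ and lower limit $1-\underline\beta/p$.
\end{theorem}

Two choices are built into Theorem 1.1, the norming $n^{1/p}$ and the speed $\log n$. Miao and Li (2024) kept the norming and treated the speeds $(\log n)^\theta$, $\theta>0$. On the real line, Li and Rosalsky (2004) had obtained non-logarithmic upper limits under the same WLLN. Closer to $\sqrt n$, Li, Miao, and Qi (2025) studied the normings $\sqrt{ng(\log n)}$ at speed $g(\log n)$, for regularly varying $g$ and real $X$ of finite variance. For a given real distribution, the range in which one summand causes the deviation has been studied in depth under regularity assumptions on the tail; see Denisov, Dieker, and Shneer (2008) and Berger, Birkner, and Yuan (2023). Estimates for an arbitrary real distribution, which use more information than its tail indices, were given by Hahn and Klass (1997).

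The purpose of this paper is to find how far the norming $b_n$ and the speed $a_n$ can be moved when nothing but the WLLN is assumed. A normal $X$ shows that $a_n=o(b_n^2/n)$ is necessary. One might therefore expect Theorem 1.1 to persist down to normings just above $\sqrt{n\log n}$ and, for $b_n=n^{1/p}$, at every slowly varying speed. Both expectations are false. The true boundaries are
\[
b_n=\sqrt n\exp\big(c(\log\log n)^2\big)\qquad\mbox{and}\qquad a_n=\exp\big(c\sqrt{\log n}\big),
\]
respectively. They come from one necessary and sufficient condition, valid whenever $b_n/\sqrt n\nearrow\infty$, $a_n\nearrow\infty$, and $a_n=O(n)$. In this class, no choice of speed overcomes the first boundary.

On the boundaries we compute the exact loss. For instance, under the WLLN with the norming just displayed,
\[
\liminf_{n\to\infty}\frac1{\log n}\log\PP(\|S_n\|>sb_n)\le 1-e^{-1/(4c)}\,\underline\beta/2,
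\]
and the constant $e^{-1/(4c)}$ is attained on the real line.

Informally, the obstruction is a delay. A distribution may have an atom at $b_n$, of mass slightly below $1/n$, followed by a long gap. Its tail drops at time $n$. However, repeated use of the atom keeps $\PP(|S_m|>sb_m)$ large until $b_m^2/m$ has grown by a power of $a_n$. By then the drop may no longer be visible on the scale $a_m$.

Section 2 contains the results, Section 3 the lemmas, and Section 4 the proofs. Our upper estimates follow the symmetrization and truncation scheme of Li and Miao (2020). We combine it with the concentration inequality of Talagrand (1996), much as Einmahl and Li (2008) did for the law of the iterated logarithm. The main construction is Lemma 3.4.

\section{Statement of the main results}

We always assume that
\[
1\le h_n:=b_n^2/n\nearrow\infty,\qquad e\le a_n\nearrow\infty,\qquad a_n=O(n),\tag{2.1}
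\]
where $b_n>0$ and $\nearrow$ indicates a nondecreasing sequence. Finitely many terms are irrelevant, so explicit formulas for $a_n$ and $b_n$ are meant for large $n$. The WLLN is the condition
\[
S_n/b_n\to_\PP0.\tag{2.2}
\]
Put $q_n=n\PP(\|X\|>b_n)$ and $P_n(s)=\PP(\|S_n\|>sb_n)$. With $\log0=-\infty$, define
\[
\bar\zeta=-\limsup_{n\to\infty}\frac{\log q_n}{a_n},\qquad
\underline\zeta=-\liminf_{n\to\infty}\frac{\log q_n}{a_n},
\]
\[
\bar\gamma(s)=-\limsup_{n\to\infty}\frac{\log P_n(s)}{a_n},\qquad
\underline\gamma(s)=-\liminf_{n\to\infty}\frac{\log P_n(s)}{a_n}.
\]
Under (2.2) we have $q_n\to0$ (see (3.2) below), so all four numbers lie in $[0,\infty]$.

The pair $(a_n,b_n)$ is called {\it admissible} if, for every $\mathbf B$ and every $X$ satisfying (2.2),
\[
\bar\gamma(s)=\bar\zeta\quad\mbox{and}\quad\underline\gamma(s)=\underline\zeta\quad\mbox{for all }s>0.
\]
If $a_n=\log n$ and $\log b_n\sim p^{-1}\log n$, then monotonicity of the tail and $\log b_{n+1}\sim\log b_n$ give
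\[
\bar\zeta=\bar\beta/p-1,\qquad\underline\zeta=\underline\beta/p-1.\tag{2.3}
\]
Thus Theorem 1.1 says that $(\log n,n^{1/p})$ is admissible for $0<p<2$.

Our criterion involves the time that $h_n$ needs to grow by the factor $a_n$:
\[
n^*=\min\{m>n;~h_m\ge a_nh_n\}.
\]

\begin{theorem}
Under (2.1), the following statements are equivalent.

\noindent (i)~~The pair $(a_n,b_n)$ is admissible.

\noindent (ii)~~$\underline\gamma(1)=\underline\zeta$ for every symmetric real-valued $X$ satisfying (2.2).

\noindent (iii)~~We have
\[
\lim_{n\to\infty}\frac{a_{n^*}}{a_n}=1\quad\mbox{and}\quad\lim_{n\to\infty}\frac{\log(n^*/n)}{a_n}=0.\tag{2.4}
\]
If (2.4) fails, then some symmetric real-valued $X$ satisfies (2.2) and $\sup_{s>0}\underline\gamma(s)<1\le\underline\zeta$.
\end{theorem}

The criterion leads to two barriers, neither of which can be strengthened.

\begin{theorem}
(i)~~If (2.1) holds and $(a_n,b_n)$ is admissible, then
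\[
\frac{\log(b_n^2/n)}{(\log\log n)^2}\to\infty\quad\mbox{and}\quad\frac{\log(b_n^2/n)}{(\log a_n)^2}\to\infty.
\]
In particular, if also $\log b_n=O(\log n)$, then $\log a_n=o(\sqrt{\log n})$.

\noindent (ii)~~Let $\omega_n\nearrow\infty$, however slowly. The pair
\[
a_n=\log n,\qquad b_n=\sqrt n\exp\big(\omega_n(\log\log n)^2\big)
\]
is admissible. For $0<p<2$, so is the pair
\[
a_n=\exp\big(\sqrt{\log n}/\omega_n\big),\qquad b_n=n^{1/p},
\]
provided that this $a_n$ satisfies $a_n\nearrow\infty$.
\end{theorem}

We next determine what remains true for pairs that are not admissible. For $m\ge n$ and $\delta>0$, let
\[
D(n,m)=\frac{b_m}{b_n}\log\Big(1+\frac{nb_m}{mb_n}\Big),\qquad
N_\delta(n)=\min\{m>n;~D(n,m)\ge\delta a_n\}.
\]
The minimum exists by (3.1) below. With $x^+=x\vee0$, put
\[
\Phi(z)=\sup_{\delta>0}\,\liminf_{n\to\infty}
\frac{\big(za_n-\log(N_\delta(n)/n)\big)^+}{a_{N_\delta(n)}},\qquad0<z<\infty.\tag{2.5}
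\]

\begin{theorem}
Assume (2.1), with $b_n$ regularly varying and $a_n$ slowly varying. Let $0<z<\infty$.

\noindent (i)~~In every $\mathbf B$, (2.2) and $\underline\zeta\ge z$ imply $\underline\gamma(s)\ge\Phi(z)$ for all $s>0$.

\noindent (ii)~~Some symmetric real-valued $X$ satisfies (2.2), $\underline\zeta\ge z$, and $\underline\gamma(s)=\Phi(z)$ for all $s>0$.

\noindent (iii)~~If $\Phi$ vanishes identically, then some symmetric real-valued $X$ satisfies (2.2), $\bar\zeta=0$, $\underline\zeta=\infty$, and $\log P_n(s)=o(a_n)$ for all $s>0$.
\end{theorem}

The last two theorems describe the transition across each barrier.

\begin{theorem}
Let $a_n=\log n$ and $b_n=\sqrt n\exp(c(\log\log n)^\theta)$, where $c,\theta>0$.

\noindent (i)~~If $\theta>2$, the pair is admissible.

\noindent (ii)~~If $\theta=2$, put $\kappa=e^{1/(4c)}$. In every $\mathbf B$, (2.2) implies
\[
\underline\gamma(s)\ge\frac{\underline\beta}{2\kappa}-1\quad\mbox{for all }s>0.
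\]
For each prescribed value of $\underline\beta$ in $[2\kappa,\infty)$, some symmetric real-valued $X$ satisfying (2.2) gives equality for all $s>0$.

\noindent (iii)~~If $\theta<2$, some symmetric real-valued $X$ satisfying (2.2) has $\bar\beta=2$ and $\underline\beta=\infty$, while $\PP(|S_n|>sb_n)=n^{-o(1)}$ for all $s>0$.
\end{theorem}

\begin{theorem}
Let $b_n=n^{1/p}$ and $a_n=\exp(c(\log n)^\theta)$, where $0<p<2$, $c>0$, and $0<\theta<1$.

\noindent (i)~~If $\theta<1/2$, the pair is admissible.

\noindent (ii)~~If $\theta=1/2$, then in every $\mathbf B$, (2.2) implies
\[
\underline\gamma(s)\ge\exp\Big(-\frac{c^2p}{2\min\{1,2-p\}}\Big)\,\underline\zeta\quad\mbox{for all }s>0.
\]
For each prescribed value of $\underline\zeta$ in $(0,\infty)$, some symmetric real-valued $X$ satisfying (2.2) gives equality for all $s>0$.

\noindent (iii)~~If $\theta>1/2$, some symmetric real-valued $X$ with finite moments of all orders satisfies (2.2) and $\underline\zeta=\infty$, while $\log P_n(s)=o(a_n)$ for all $s>0$.
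\end{theorem}

\begin{remark}
{\rm The second pair in Theorem 2.2 (ii) includes all speeds $(\log n)^\theta$, and hence Theorem 1.1. For $b_n=n^{1/p}$ we have $n^*=\lceil na_n^{p/(2-p)}\rceil$, and (2.4) reduces to $a_{n^*}\sim a_n$. Relations of this type, and the role of $\exp(\sqrt{\log n})$ in them, are classical in the theory of slow variation; see Bojani\'c and Seneta (1971) and Bingham, Goldie, and Teugels (1987, Section 2.3).}
\end{remark}

\begin{remark}
{\rm Li and Miao (2020) deduced from Theorem 1.1 that the limit exists only if $\bar\beta=\underline\beta$. Theorem 2.4 (iii) shows that this consequence is also lost below the first barrier. All our negative results concern the lower limit. We do not characterize the pairs for which the identity $\bar\gamma(s)=\bar\zeta$ alone holds.}
\end{remark}

\section{Preliminary lemmas}

For a pair of indices $n,m$ we abbreviate
\[
\lambda=m/n,\qquad K=b_m/b_n,\qquad H=h_m/h_n.
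\]
Then $K^2=\lambda H$ and $D(n,m)=K\log(1+H/K)$. The last expression is increasing in each of $K$ and $H$, and homogeneous of degree one in $(K,H)$. In particular, $D(n,m)$ is nondecreasing in $m$. For $m\ge n$ we have $K^2\ge H\ge1$. Since $(1\wedge x)/2\le\log(1+x)\le x$ for $x\ge0$, it follows that
\[
\tfrac12\sqrt H\le\tfrac12(K\wedge H)\le D(n,m)\le H,\qquad m\ge n.\tag{3.1}
\]

We first collect the known inequalities that we need.

\begin{lemma}
Let $V_1,\dots,V_m$ be i.i.d. symmetric $\mathbf B$-valued random variables with sum $T$.

\noindent (i)~~For $t>0$ and any Borel set $A\subseteq[0,\infty)$, both
\[
\PP\Big(\max_{k\le m}\|V_k\|>t\Big)\quad\mbox{and}\quad\PP\Big(\Big\|\sum_{k\le m}V_kI(\|V_k\|\in A)\Big\|>t\Big)
\]
are at most $2\PP(\|T\|>t)$.

\noindent (ii)~~If $\EE\|V_1\|^2<\infty$ and $t_0=\inf\{t>0;~\PP(\|T\|>t)\le1/72\}$, then
\[
\EE\|T\|^2\le18\,\EE\max_{k\le m}\|V_k\|^2+18t_0^2.
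\]
(iii)~~Let $U,v>0$ satisfy $\|V_1\|\le U$ and $v\ge m\sup_f\EE f^2(V_1)+2U\EE\|T\|$, where $f$ runs over the unit ball of the dual space. Then, for $x>0$,
\[
\PP(\|T\|\ge\EE\|T\|+x)\le\exp\Big(-\frac x{2U}\log\Big(1+\frac{xU}v\Big)\Big).
\]
\end{lemma}

The first bound in (i) is L\'evy's inequality. The second holds because reversing the signs of the summands with $\|V_k\|\notin A$ preserves the law of $T$. Part (ii) is in Ledoux and Talagrand (1991, Proposition 6.8). Part (iii) is Talagrand's inequality in the form of Bousquet (2002, Theorem 2.3), applied to a countable norming set of functionals and simplified by $(1+u)\log(1+u)-u\ge\frac u2\log(1+u)$.

The next lemma compares the sum at time $m$ with the tail at an earlier time $n$.

\begin{lemma}
Assume (2.2), and let $s>0$ and $M\ge1$. There is an $n_0$ such that, for all $m\ge n\ge n_0$,
\[
P_n(s)\ge\frac n{16}\PP(\|X\|>3sb_n),\tag{3.2}
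\]
\[
P_m(s)\le4\lambda q_n+2\exp\Big(-\frac s{16}K\log\Big(1+\frac{MH}K\Big)\Big).\tag{3.3}
\]
\end{lemma}

\noindent{\it Proof}~~Let $\hat X_k=X_k-X_k'$, where $\{X_k'\}$ is an independent copy of $\{X_k\}$, and let $\hat S_n$ be the corresponding sums. For large $n$ we have $\PP(\|\hat X_1\|>2sb_n)\ge\frac12\PP(\|X\|>3sb_n)$. The inequality $1-(1-x)^n\ge\frac12(1\wedge nx)$ and Lemma 3.1 (i) give
\[
\frac12\Big(1\wedge\frac n2\PP(\|X\|>3sb_n)\Big)\le\PP\Big(\max_{k\le n}\|\hat X_k\|>2sb_n\Big)\le2\PP(\|\hat S_n\|>2sb_n)\le4P_n(s).
\]
As $P_n(s)\to0$, this proves (3.2).

Now put $V_{n,k}=\hat X_kI(\|\hat X_k\|\le2b_n)$ and $T_{n,m}=\sum_{k\le m}V_{n,k}$. For $n\le m$,
\[
\max_{k\le m}\|V_{n,k}\|\le(2b_m)\wedge\max_{k\le m}\|\hat X_k\|,\qquad
\PP(\|T_{n,m}\|>t)\le2\PP(\|\hat S_m\|>t).
\]
The right sides do not involve $n$. Both $\hat S_m/b_m$ and $\max_{k\le m}\|\hat X_k\|/b_m$ tend to $0$ in probability. Bounded convergence and Lemma 3.1 (ii) therefore give $\max_{n\le m}\EE\|T_{n,m}\|^2=o(b_m^2)$. Set $\eta=1\wedge(s/(18M))$, and take $n_0$ so large that
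\[
\EE\|T_{n,m}\|^2\le\eta^2b_m^2\quad\mbox{and}\quad P_m(s/2)\le1/2\qquad(m\ge n\ge n_0).
\]
In particular, $\EE\|T_{n,m}\|\le sb_m/4$. The case $m=n$, together with Jensen's inequality and the triangle inequality, gives
\[
m\sup_f\EE f^2(V_{n,1})\le\lambda\EE\|T_{n,n}\|^2\le\lambda\eta^2b_n^2,\qquad
\EE\|T_{n,m}\|\le\EE\|T_{n,n\lceil\lambda\rceil}\|\le2\lambda\eta b_n.
\]
Thus Lemma 3.1 (iii) applies with $U=2b_n$, $v=9\eta\lambda b_n^2$, and $x=sb_m/4$. For these values,
\[
\frac x{2U}=\frac{sK}{16},\qquad\frac{xU}v=\frac{sK}{18\eta\lambda}\ge\frac{MH}K.
\]
Finally, $\PP(\hat S_m\ne T_{n,m})\le2\lambda q_n$, so
\[
P_m(s)\le2\PP(\|\hat S_m\|>sb_m/2)\le4\lambda q_n+2\PP(\|T_{n,m}\|\ge\EE\|T_{n,m}\|+x).
\]
This yields (3.3).~~$\Box$

\vskip 0.2cm

A single atom produces a lower bound with the same function $D$ in the exponent. The use of blocks and the Paley--Zygmund inequality for such bounds is standard; compare Montgomery-Smith (1990).

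\begin{lemma}
For each $s>0$ there is a constant $C=C(s)$ with the following property. Let $X$ be symmetric and real-valued, with $\PP(|X|=b_n)=\epsilon/n$ for some $n$ and some $0<\epsilon\le1$.

\noindent (i)~~If $m\ge n$ and $C\epsilon^{-2}D(n,m)\le m$, then $P_m(s)\ge\exp(-C\epsilon^{-2}D(n,m))$.

\noindent (ii)~~If $s+1\le m\le n$, then $P_m(s)\ge C^{-1}\epsilon^{s+1}m/n$.
\end{lemma}

\noindent{\it Proof}~~Let $Z=b_n^{-1}\sum_{k\le m}X_kI(|X_k|=b_n)$. By symmetry and Lemma 3.1 (i),
\[
P_m(s)\ge\PP(Z>sK).
\]
For an integer $1\le r\le m$, divide the terms of $Z$ into $r$ blocks, each of length at least $m/(2r)$. A block sum $W$ is symmetric and integer-valued, with $\mu:=\EE W^2\ge\epsilon\lambda/(2r)$ and $\EE W^4\le\mu+3\mu^2$. The Paley--Zygmund inequality for $W^2$ gives
\[
\PP\Big(W\ge1\vee\frac{\sqrt\mu}2\Big)=\frac12\PP\Big(W^2\ge\frac\mu4\Big)\ge\frac9{32}\cdot\frac\mu{1+3\mu}\ge\frac{1\wedge\mu}{16}.
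\]
By independence of the blocks,
\[
\PP\Big(Z\ge r\vee\sqrt{r\epsilon\lambda/8}\Big)\ge\Big(\frac1{32}\Big(1\wedge\frac{\epsilon\lambda}r\Big)\Big)^r.\tag{3.4}
\]

For (i), take $L=9(1+s)^2$, $R=K\wedge H\ge1$, and $r=\lceil LR/\epsilon\rceil$. By (3.1),
\[
r\le2LR/\epsilon\le4LD(n,m)/\epsilon,
\]
so $r\le m$ if $C\ge4L$. If $R=K$, then $r>sK$. If $R=H$, then $r\epsilon\lambda/8\ge LK^2/8>s^2K^2$. In both cases the event in (3.4) implies $Z>sK$. Also $r/(\epsilon\lambda)\le2L\epsilon^{-2}K/\lambda=2L\epsilon^{-2}H/K$. Hence
\[
-\log P_m(s)\le\frac{2LR}\epsilon\Big(\log\frac{64L}{\epsilon^2}+\log\Big(1+\frac HK\Big)\Big)
\le\frac{2L}\epsilon\Big(2\log\frac{64L}{\epsilon^2}+1\Big)D(n,m).
\]
This is at most $C\epsilon^{-2}D(n,m)$ for a suitable $C(s)$.

For (ii), note that now $K^2\le\lambda\le1$. If $sK<1$, use (3.4) with $r=1$ to get $P_m(s)\ge\epsilon\lambda/32$. Otherwise $\lambda\ge s^{-2}$, and the choice $r=\lfloor s\rfloor+1$ gives $P_m(s)\ge(\epsilon/(32rs^2))^r$. Either bound implies (ii).~~$\Box$

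\vskip 0.2cm

We now construct the extremal distributions. Their tails drop at the times $u_j$, and the sums do not respond before the times $v_j$. Between the drops, the atoms are spaced so that both $n$ and $h_n$ double. This spacing is borrowed from the discretization of quasi-concave functions in interpolation theory (see Brudnyi and Krugljak (1991)).

\begin{lemma}
Let $u_j<v_j$ be integers such that $u_j\to\infty$ and $D(u_j,v_j-1)=o(a_{u_j})$. Let $z_j$ be positive numbers tending to $z\in(0,\infty]$. Then some symmetric real-valued $X$ satisfies (2.2), $\bar\zeta=0$, $\underline\zeta\ge z$, and
\[
\underline\gamma(s)\le\limsup_{j\to\infty}\frac{\big(z_ja_{u_j}-\log(v_j/u_j)\big)^+}{a_{v_j}}\quad\mbox{for all }s>0.\tag{3.5}
\]
\end{lemma}

\noindent{\it Proof}~~{\it Step 1: the distribution.} Write
\[
g(n)=\min\{m\ge2n;~h_m\ge2h_n\},\qquad w_j=\lceil u_j\exp(z_ja_{u_j})\rceil.
\]
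Passing to a subsequence does not increase the right side of (3.5). We may thus assume that $u_1\ge4$, $u_{j+1}>g(u_j)\vee w_j$, and $D(u_j,v_j-1)\le a_{u_j}$ for all $j$. Starting from $n_1=u_1$, define
\[
\begin{array}{lll}
n_{k+1}=g(u_j)\vee w_j,&\quad d_k=2\vee D(u_j,v_j-1)&\quad\mbox{if }n_k=u_j,\\[3pt]
n_{k+1}=g(n_k)\wedge u_{j+1},&\quad d_k=2&\quad\mbox{if }u_j<n_k<u_{j+1}.
\end{array}
\]
The sequence $n_k$ is strictly increasing and visits every $u_j$. If $n_{k+1}<g(n_k)$, then $n_{k+1}$ is one of the $u_j$, and so $n_{k+2}\ge g(n_{k+1})$. Consequently, for every $k$,
\[
n_{k+2}\ge2n_k,\qquad h_{n_{k+2}}\ge2h_{n_k},\qquad\sum_{i\ge k}\frac1{n_i}\le\frac4{n_k}.\tag{3.6}
\]

The numbers $\delta_k=\sup_{i\ge k}d_i/a_{n_i}$ decrease to $0$ and satisfy $1/a_{n_k}\le\delta_k\le1$. Put $\epsilon_1=1$ and $\epsilon_{k+1}=\delta_k^{1/4}$. Then $\epsilon_k$ decreases to $0$, and
\[
\epsilon_k^{-2}d_k\le\delta_k^{1/2}a_{n_k}=o(a_{n_k}),\qquad\log(1/\epsilon_{k+1})\le\tfrac14\log a_{n_k}=o(a_{n_k}).\tag{3.7}
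\]
Define the law of $X$ by
\[
\PP(X=b_{n_k})=\PP(X=-b_{n_k})=\frac{\epsilon_k}{2n_k},\qquad k\ge1,
\]
with the remaining mass at $0$. This is possible by (3.6) and $n_1\ge4$.

{\it Step 2: the WLLN and the tail.} Let $n_k\le m<n_{k+1}$. Since $b_n$ is strictly increasing, (3.6) gives
\[
\epsilon_{k+1}\frac m{n_{k+1}}\le q_m\le4\epsilon_{k+1}\frac m{n_{k+1}}\tag{3.8}
\]
and
\[
\frac m{b_m^2}\EE X^2I(|X|\le b_m)=\frac1{h_m}\sum_{i\le k}\epsilon_ih_{n_i}\le\sum_{i\le k}\epsilon_i2^{-\lfloor(k-i)/2\rfloor}\to0.
\]
Truncation at $b_m$ and Chebyshev's inequality now prove (2.2). Taking $m=n_{k+1}-1$ in (3.8) and using (3.7), we get $\bar\zeta=0$. Taking $m=u_j$, we get $q_{u_j}\le4\exp(-z_ja_{u_j})$, and hence $\underline\zeta\ge z$.

{\it Step 3: lower bounds at all times.} Fix $s>0$, and let $n_k\le m<n_{k+1}$ with $k$ large. There are three cases. The error terms below are uniform in $m$.

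Suppose first that $D(n_k,m)\le d_k$. By (3.7) and $a_n=O(n)$, Lemma 3.3 (i) applies to the atom at $b_{n_k}$. It gives $-\log P_m(s)=o(a_m)$.

In the other two cases we apply Lemma 3.3 (ii) to the atom at $b_{n_{k+1}}$. Together with (3.7), it gives
\[
-\log P_m(s)\le\log(n_{k+1}/m)+o(a_m).\tag{3.9}
\]

Suppose next that $D(n_k,m)>d_k$ and $n_{k+1}\le g(n_k)$. By (3.1), $h_m>2h_{n_k}$. Since $m<g(n_k)$, this forces $m<2n_k$, and therefore $g(n_k)=2n_k$. Thus $n_{k+1}\le2m$, and (3.9) gives $-\log P_m(s)=o(a_m)$.

Suppose finally that $D(n_k,m)>d_k$ and $n_{k+1}>g(n_k)$. Then $n_k=u_j$ and $n_{k+1}=w_j$ for some $j$. Moreover $m\ge v_j$, because $D(u_j,\cdot)$ is nondecreasing. By (3.9),
\[
-\frac{\log P_m(s)}{a_m}\le\frac{\big(z_ja_{u_j}-\log(v_j/u_j)\big)^+}{a_{v_j}}+o(1).
\]
The three cases together prove (3.5).~~$\Box$

\section{Proofs of the main results}

\noindent{\it Proof of Theorem 2.1}~~Call a map $\phi:\mathbb N\to\mathbb N$ with $\phi(n)\ge n$ {\it short} if
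\[
a_{\phi(n)}\sim a_n\quad\mbox{and}\quad\log(\phi(n)/n)=o(a_n).
\]
A composition of short maps is short. So is any map lying between the identity and a short map. Condition (2.4) says that $n\mapsto n^*$ is short.

Assume (iii), and let $X$ satisfy (2.2). Let $\phi$ be the third iterate of $n\mapsto n^*$. It is nondecreasing and short, and $h_{\phi(n)}\ge a_n^3h_n$. Since $n+1\le n^*$, the map $n\mapsto\phi(n+1)$ is short as well. Consider the pairs $(n,m)$ with
\[
\phi(n)\le m\le\phi(n+1).
\]
Every large integer occurs both as a first and as a second member of such a pair, and $n\to\infty$ if and only if $m\to\infty$. The upper and lower limits of a sequence may therefore be computed along either member. Along these pairs,
\[
a_m\sim a_n,\qquad\log\lambda=o(a_n),\qquad K\ge a_n^{3/2},\qquad D(n,m)\ge\tfrac12a_n^{3/2}.
\]
Fix $s>0$. Eventually $b_m\ge3sb_n$, so Lemma 3.2 with $M=1$ gives
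\[
P_n(s)\ge\frac{q_m}{16\lambda},\qquad P_m(s)\le4\lambda q_n+2\exp\big(-sa_n^{3/2}/32\big).
\]
Take logarithms and divide by $a_n$. The first inequality yields $\bar\gamma(s)\le\bar\zeta$ and $\underline\gamma(s)\le\underline\zeta$. The second yields the reverse inequalities, since $a_n^{3/2}/a_n\to\infty$. This proves (i), and (i) clearly implies (ii).

It remains to prove the last assertion, which also shows that (ii) implies (iii). Suppose that (2.4) fails, and put
\[
\psi(n)=\min\{m>n;~h_m\ge\sqrt{a_n}\,h_n\}.
\]
Since $n^*\le\psi(\psi(n))$, the map $\psi$ is not short. Hence there are $0<\eta<1$ and $u_j\to\infty$ such that, with $v_j=\psi(u_j)$, each $j$ satisfies
\[
a_{v_j}\ge(1+\eta)a_{u_j}\quad\mbox{or}\quad\log(v_j/u_j)\ge\eta a_{u_j}.
\]
By (3.1), $D(u_j,v_j-1)\le h_{v_j-1}/h_{u_j}\le\sqrt{a_{u_j}}$. Lemma 3.4 with $z_j=1$ provides a symmetric real-valued $X$ satisfying (2.2) and $\underline\zeta\ge1$, for which
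\[
\underline\gamma(s)\le\max\Big\{\frac1{1+\eta},\,1-\eta\Big\}<1\quad\mbox{for all }s>0.\qquad\Box
\]

\vskip 0.3cm

\noindent{\it Proof of Theorem 2.2}~~(i) Fix $0<\eta\le1$. By Theorem 2.1, there is an $r_0$ such that
\[
\log a_{n^*}\le\log a_n+\eta\quad\mbox{and}\quad\log(n^*/n)\le\eta a_n\qquad(n\ge r_0).
\]
Define $r_{i+1}=r_i^*$ and $\ell_i=\log a_{r_i}\ge1$. Let $r_k\le n<r_{k+1}$ with $k\ge1$. We have $h_{r_{i+1}}\ge a_{r_i}h_{r_i}$ and $\ell_k\le2\ell_{k-1}$, so
\[
\sum_{i=0}^k\ell_i\le3\sum_{i=0}^{k-1}\ell_i\le3\log h_n.
\]
Summing the inequalities $\ell_{i+1}^2-\ell_i^2\le3\eta\ell_i$, we obtain
\[
(\log a_n)^2\le\ell_{k+1}^2\le\ell_0^2+9\eta\log h_n.\tag{4.1}
\]
Also $\log n\le\log r_0+\eta\sum_{i=0}^ka_{r_i}$, and $(\log x)/x$ decreases on $[e,\infty)$. Therefore
\[
\frac{\log a_n}{a_n}\log n\le\log r_0+\eta\sum_{i=0}^k\ell_i\le\log r_0+3\eta\log h_n.\tag{4.2}
\]
As $\eta$ is arbitrary and $h_n\to\infty$, the left sides of (4.1) and (4.2) are both $o(\log h_n)$. This proves the second barrier.

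If $a_n\ge\sqrt{\log n}$, the left side of (4.1) is at least $(\log\log n)^2/4$. Otherwise the left side of (4.2) is at least $\sqrt{\log n}$. Hence $(\log\log n)^2=o(\log h_n)$, which is the first barrier.

(ii) For the first pair, fix $t>1$ and let $m=\lceil n^t\rceil$. For large $n$,
\[
\log(h_m/h_n)\ge4\omega_n(\log t)\log\log n\ge\log a_n,
\]
so $n^*\le m$. Thus $\log n^*\sim\log n$, which is (2.4).

For the second pair, $n^*=\lceil na_n^{p/(2-p)}\rceil$. Hence $\log(n^*/n)=O(\log a_n)=o(a_n)$, and
\[
0\le\log\frac{a_{n^*}}{a_n}\le\frac{\sqrt{\log n^*}-\sqrt{\log n}}{\omega_n}\le\frac{\log(n^*/n)}{2\omega_n\sqrt{\log n}}=O(\omega_n^{-2}).
\]
Again (2.4) holds.~~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem 2.3}~~(i) Fix $s,\delta>0$, and write $N=N_\delta(n)$ and $Q=16z/(s\delta)$. We claim that there are a number $M\ge1$ and an integer $L\ge1$ such that, for large $n$ and $m=LN$,
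\[
K\log(1+MH/K)\ge QD(n,N)\ge16za_n/s.\tag{4.3}
\]
The second inequality holds by the definition of $N$. For the first, let $\alpha$ be the index of regular variation of $b_n$. By (2.1), $\alpha\ge1/2$.

If $\alpha>1/2$, take $M=1$ and choose $L$ with $L^\alpha\wedge L^{2\alpha-1}>Q$. Eventually $b_{LN}\ge Qb_N$ and $h_{LN}\ge Qh_N$. The claim follows from the monotonicity and homogeneity of $K\log(1+H/K)$.

If $\alpha=1/2$, take $L=1$. The sequence $b_n/n$ is regularly varying with negative index. By Potter's bounds, $H/K=(b_m/m)/(b_n/n)\le2$ for all $m\ge n$ and all large $n$. For $0\le x\le2$, concavity gives
\[
\log(1+Mx)\ge\frac x2\log(1+2M)\ge\frac{\log(1+2M)}2\log(1+x).
\]
A large $M$ therefore gives (4.3).

Now let $0<z'<z$. Infinitely many $n$ satisfy $q_n\le e^{-z'a_n}$. For all large such $n$, (3.3) and (4.3) give $P_m(s)\le6L(N/n)e^{-z'a_n}$. Since also $P_m(s)\le1$,
\[
-\log P_m(s)\ge\big(za_n-\log(N/n)\big)^+-(z-z')a_N-\log(6L).
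\]
By slow variation, $a_m\sim a_N$. Dividing by $a_m$, we find that $\underline\gamma(s)+(z-z')$ is at least the lower limit in (2.5). Let $z'\uparrow z$ and take the supremum over $\delta$.

(ii) Choose $u_j\to\infty$ so that the quotient in (2.5), evaluated at $\delta=1/j$ and $n=u_j$, is at most $\Phi(z)+1/j$. Put $v_j=N_{1/j}(u_j)$. By the minimality of $v_j$, and because $D(n,n)=\log2$,
\[
D(u_j,v_j-1)\le(\log2)\vee(a_{u_j}/j)=o(a_{u_j}).
\]
Lemma 3.4 with $z_j=z$ gives an $X$ satisfying (2.2), $\underline\zeta\ge z$, and $\underline\gamma(s)\le\Phi(z)$ for all $s>0$. Equality follows from (i).

(iii) Make the same choice with $z$ replaced by $z_j=j$ at the $j$th stage. The $j$th quotient is then at most $1/j$, and Lemma 3.4 gives the assertion.~~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem 2.4}~~Part (i) is a case of Theorem 2.2 (ii).

For the other parts, note that $b_n/n$ is eventually decreasing. Thus $H\le K$ for $m\ge n$ and large $n$, and (3.1) gives $H/2\le D(n,m)\le H$. For fixed $t>1$,
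\[
\log\big(h_{\lceil n^t\rceil}/h_n\big)=\big(2c\theta\log t+o(1)\big)(\log\log n)^{\theta-1}.
\]
Compare this with $\log(\delta a_n)=\log\log n+\log\delta$. For every $\delta>0$, we find that $\log N_\delta(n)/\log n$ tends to $\kappa=e^{1/(4c)}$ if $\theta=2$, and to $\infty$ if $\theta<2$. Hence
\[
\Phi(z)=\Big(\frac{z+1}\kappa-1\Big)^+\quad\mbox{if }\theta=2,\qquad\Phi(z)=0\quad\mbox{if }\theta<2.
\]
Parts (ii) and (iii) now follow from Theorem 2.3 and from (2.3) with $p=2$. In (ii), the case $\underline\zeta=0$ is trivial, and the case $\underline\zeta=\infty$ follows by letting $z\to\infty$. For $z\ge\kappa-1$, the variable in Theorem 2.3 (ii) has $\underline\zeta$ exactly equal to $z$. Indeed, $\Phi$ is strictly increasing on $[\kappa-1,\infty)$, so a larger value would contradict Theorem 2.3 (i).~~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem 2.5}~~Part (i) is a case of Theorem 2.2 (ii).

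(ii) Put $\rho=\min\{1,2-p\}/p$. Here
\[
D(n,m)=\lambda^{1/p}\log(1+\lambda^{1/p-1})=\lambda^{\rho+o(1)}\quad\mbox{as }\lambda\to\infty.
\]
Hence $\log(N_\delta(n)/n)\sim c\rho^{-1}\sqrt{\log n}=o(a_n)$ for every $\delta>0$, and
\[
\log\frac{a_{N_\delta(n)}}{a_n}=c\Big(\sqrt{\log N_\delta(n)}-\sqrt{\log n}\Big)\to\frac{c^2}{2\rho}.
\]
So $\Phi(z)=z\exp(-c^2/(2\rho))$. This function is strictly increasing, and we conclude as in the proof of Theorem 2.4.

(iii) To obtain finite moments we use a separate example. Put
\[
v(n)=\lceil na_n^{p/2}\rceil,\qquad A_n=\sqrt{a_na_{v(n)}}.
\]
Since $\theta>1/2$,
\[
\log(a_{v(n)}/a_n)\sim\tfrac12pc^2\theta(\log n)^{2\theta-1}\to\infty.
\]
Thus $a_n=o(A_n)$ and $A_n=o(a_{v(n)})$. Define
\[
n_{k+1}=\big\lceil\exp\big(\sqrt{A_{n_k}}\big)\big\rceil,\qquad\pi_k=\exp\big(-(\log n_k)^2\big),
\]
where $n_1\ge3$ is so large that $n_{k+1}\ge n_k^2$ for all $k$. Then $\pi_1\le1/2$ and $\pi_{k+1}\le\pi_k/2$. Let $X$ take each of the values $\pm n_k^{1/p}$ with probability $\pi_k/2$, and the value $0$ otherwise.

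All moments of $X$ are finite, so (2.2) follows from Chebyshev's inequality. Moreover,
\[
q_{n_k}\le2n_k\pi_{k+1}\le2n_k\exp(-A_{n_k}).
\]
As $\log n=o(a_n)$ and $a_n=o(A_n)$, we get $\underline\zeta=\infty$.

Suppose that an index $i$ and an integer $J\le m$ satisfy $Jn_i^{1/p}>sm^{1/p}$. Requiring the first $J$ summands to equal $n_i^{1/p}$, and the sum of the others to be non-negative, gives
\[
P_m(s)\ge\tfrac12(\pi_i/2)^J.
\]
Let $n_k\le m<n_{k+1}$ with $k$ large. If $m<v(n_k)$, take $i=k$ and $J=\lfloor s\sqrt{a_{n_k}}\rfloor+1$. Then
\[
-\log P_m(s)=O\big(\sqrt{a_{n_k}}(\log n_k)^2\big)=o(a_m).
\]
If $m\ge v(n_k)$, take $i=k+1$ and $J=\lfloor s\rfloor+1$. Then $-\log P_m(s)=O(A_{n_k})=o(a_m)$, because $a_m\ge a_{v(n_k)}$. Hence $\log P_m(s)=o(a_m)$ for every $s>0$.~~$\Box$

\vskip 0.5cm

\noindent{\bf References}

\begin{enumerate}

\item Berger, Q., Birkner, M., Yuan, L.: Collective vs. individual behaviour for sums of i.i.d. random variables: appearance of the one-big-jump phenomenon. arXiv:2303.12505 (2023).

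\item Bingham, N. H., Goldie, C. M., Teugels, J. L.: Regular Variation. Cambridge University Press, Cambridge (1987).

\item Bojani\'c, R., Seneta, E.: Slowly varying functions and asymptotic relations. J. Math. Anal. Appl. {\bf 34}, 302-315 (1971).

\item Bousquet, O.: A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math. Acad. Sci. Paris {\bf 334}, 495-500 (2002).

\item Brudnyi, Yu. A., Krugljak, N. Ya.: Interpolation Functors and Interpolation Spaces, Vol. I. North-Holland, Amsterdam (1991).

\item Denisov, D., Dieker, A. B., Shneer, V.: Large deviations for random walks under subexponentiality: the big-jump domain. Ann. Probab. {\bf 36}, 1946-1991 (2008).

\item Einmahl, U., Li, D.: Characterization of LIL behavior in Banach space. Trans. Amer. Math. Soc. {\bf 360}, 6677-6693 (2008).

\item Gantert, N.: A note on logarithmic tail asymptotics and mixing. Statist. Probab. Lett. {\bf 49}, 113-118 (2000).

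\item Hahn, M. G., Klass, M. J.: Approximation of partial sums of arbitrary i.i.d. random variables and the precision of the usual exponential upper bound. Ann. Probab. {\bf 25}, 1451-1470 (1997).

\item Hu, Y. J., Nyrhinen, H.: Large deviations view points for heavy-tailed random walks. J. Theoret. Probab. {\bf 17}, 761-768 (2004).

\item Ledoux, M., Talagrand, M.: Probability in Banach Spaces: Isoperimetry and Processes. Springer-Verlag, Berlin (1991).

\item Li, D., Miao, Y.: A supplement to the laws of large numbers and the large deviations. arXiv:2007.05150 (2020).

\item Li, D., Miao, Y., Qi, Y.: Some results on probabilities of moderate deviations. J. Theoret. Probab. {\bf 38} (2025).

\item Li, D., Rosalsky, A.: Precise lim sup behavior of probabilities of large deviations for sums of i.i.d. random variables. Int. J. Math. Math. Sci. {\bf 2004}, 3565-3576 (2004).

\item Miao, Y., Li, D.: A general logarithmic asymptotic behavior for partial sums of i.i.d. random variables. Statist. Probab. Lett. {\bf 208} (2024).

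\item Montgomery-Smith, S. J.: The distribution of Rademacher sums. Proc. Amer. Math. Soc. {\bf 109}, 517-522 (1990).

\item Talagrand, M.: New concentration inequalities in product spaces. Invent. Math. {\bf 126}, 505-563 (1996).

\end{enumerate}

\end{document}
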